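\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\real}{\mathsf{real}}
\newcommand{\FamV}{\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})}
\newcommand{\KarC}{\mathsf{Kar}(\mathsf{Copow}(\mathbf{Vect}^{\mathrm{op}}))}
\newcommand{\D}{\overleftarrow{\mathcal D}}
\newcommand{\Ddep}{\overleftarrow{\mathcal D}_{\mathrm{dep}}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Adr}{\operatorname{Adr}}
\newcommand{\PER}{\mathrm{PER}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rp}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\tr}{^{\mathsf T}}

\title{Polymorphic Reverse-Mode Automatic Differentiation: Correctness and Cost via a Universal Cotangent Host}
\author{Claude}
\date{Autonomous unpublished manuscript}
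\titlerunning{Polymorphic Reverse-Mode AD via a Universal Host}
\institute{}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
Semantics-driven reverse-mode automatic differentiation assigns a family of
cotangent spaces to each type, and idempotent completion presents these
families in a nondependent target. Impredicative polymorphism lies beyond both
descriptions: the category of families has no interpretation of System~F in
which type variables range over all objects.

We show that one first-order type, finite binary trees of reals, is a common
retract host for the cotangents of all run-time values, closures included. This
gives a compositional reverse-mode transformation of call-by-value System~F,
with variants and arbitrary recursive types, into itself. The generated code
uses no dependent types, casts, run-time types, projectors, or state. For
primitives that are smooth on open domains, with the sign test undefined at
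zero, it computes the transposed derivative wherever the source program
terminates. On the categorical abstract machine with unit-cost arithmetic, a
gradient costs at most a constant multiple of the source run, and the constant
depends only on the primitives.

For the fragment without recursive types or partial primitives, the same code
is a structure-preserving interpretation in a bicartesian closed model of
System~F. The model consists of partial equivalence relations on values paired
with linear functionals on the host. In it, the efficient representation of
closures has the universal property of an exponential.
\end{abstract}

\section{Introduction}

Reverse-mode automatic differentiation (AD) computes the gradient of a scalar
program at a cost proportional to one run of that program~\cite{GW}. For a
functional language one asks for more. The transformation should be typed and
compositional, it should respect the equations of the language, and its
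correctness and cost bounds should cover every type former.

Combinatory Homomorphic Automatic Differentiation (CHAD) derives reverse AD as
a structure-preserving interpretation of syntax~\cite{VS,LNV23}. For languages
with variants, its model is $\FamV$, where a type is a set with a cotangent
space over each element. Lucatelli Nunes, Simm, and V\'ak\'ar~\cite{LSV}
recently removed this dependency from the target language. They embed the
fibres of each type in a \emph{common retract host} and generate projectors
that select the valid fibre. Their source language is simply typed and total,
and they make no claim about cost.

Two difficulties separate this account from a polymorphic programming language.
The first is semantic: $\FamV$ cannot interpret impredicative quantification
(Proposition~\ref{prop:obstruction}). The second is cost. The CHAD clauses for
functions can cause exponential overhead~\cite[Section~9]{SV24}. The known
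remedy takes the cotangent of a closure to be that of its
environment~\cite{PS,Curry,SV24}. The cotangent type of a function then depends
on a hidden environment type, and $\beta\eta$-equal functions acquire different
cotangents.

We address both difficulties by choosing one host for all types at once. A
run-time value $v$ of any type stores finitely many reals, each at an address
in $\{0,1\}^*$. Its cotangent space $T^*_v$ is therefore a retract
$$
T^*_v\xrightarrow{\ \iota_v\ }V\xrightarrow{\ \rho_v\ }T^*_v,
\qquad
V=\bigoplus_{\{0,1\}^*}\R\;\cong\;\R\oplus V\oplus V,
$$
of a fixed space, which we represent by a type $\Tree$ of finite trees.
Polymorphic code cannot compute the projector $p_v=\iota_v\rho_v$, because it
cannot inspect $v$. It never needs to, because every generated backpropagator
commutes with the projectors.

A program $f:A\to B$ is transformed into a program
$$
\D f:\D A\longrightarrow\D B\times(\Tree\Rightarrow\Tree)
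$$
of the same language, where $\D\alpha=\alpha$ and $\D$ commutes with $\forall$
and $\mu$. Suppose that $f$ sends $v$ to $w$ in $n$ machine steps, and let $J$
be the Jacobian of that run. Then $\D f$ returns in $O(n)$ steps, and its
backpropagator denotes a linear map $\ell$ with
$$
\ell\,p_w=p_v\,\ell=\iota_vJ\tr\rho_w .
$$
Running the backpropagator on a tree with $s$ nodes takes $O(n+s)$ steps.

To recover the universal properties, we pair each value with a linear
functional on $V$, which plays the role of a tangent. Backpropagators act on
these pairs by precomposition. Two closures with different environments can
then be identified when they have the same action.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a type-preserving reverse transformation of call-by-value
System~F, with variants and arbitrary recursive types, into itself
(Theorem~\ref{thm:typing}).
\item For the fragment without recursive types or partial primitives, we prove
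that it is the interpretation in a bicartesian closed model of System~F
(Theorem~\ref{thm:model}). At simple types, it computes the pullback of
dependent CHAD to run-time coordinates (Theorem~\ref{thm:comparison}).
\item For the whole language, with primitives smooth on open domains, we prove
correctness at every type (Theorem~\ref{thm:correct}). We also prove uniform
constant overhead on the categorical abstract machine
(Theorem~\ref{thm:cost}).
\end{enumerate}
The treatment of closures is due to Pearlmutter and Siskind~\cite{PS}, and the
amortized analysis of sparse addition to Smeding and V\'ak\'ar~\cite{SV24}.
Section~\ref{sec:related} gives a detailed comparison.

Section~\ref{sec:basic} fixes the language and proves the obstruction.
Section~\ref{sec:host} introduces the host, Section~\ref{sec:transformation}
constructs the transformation and its model, and Section~\ref{sec:correctness}
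proves correctness and the cost bound.

\section{The source language and the polymorphism obstruction}
\label{sec:basic}

We first fix a language that serves as both source and target. We then explain
why the family semantics cannot interpret it.

\subsection{Polymorphic combinators and their cost}

The types are
$$
A,B::=\alpha\mid\real\mid0\mid1\mid A\times B\mid A+B\mid A\Rightarrow B
\mid\forall\alpha.A\mid\mu\alpha.A,
$$
with no positivity condition on $\mu$. Programs $f:A\to B$ are categorical
combinators. The basic ones, for $i\in\{0,1\}$, are
\begin{gather*}
\kw{id}:A\to A,\qquad !:A\to1,\qquad \kw{abort}:0\to A,\\
\pi_i:A_0\times A_1\to A_i,\qquad \kw{in}_i:A_i\to A_0+A_1,\\
\kw{ev}:(A\Rightarrow B)\times A\to B,\qquad
\kw{inst}:(\forall\alpha.A)\to A[C/\alpha],\\
\kw{roll}:A[\mu\alpha.A/\alpha]\to\mu\alpha.A,\qquad
\kw{unroll}:\mu\alpha.A\to A[\mu\alpha.A/\alpha],\\
\kw{op}:\real^k\to\real,\qquad \kw{sgn}:\real\to1+1,
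\end{gather*}
where $\real^k$ is an iterated product. Programs are closed under composition
$g\circ f$, pairing $\langle f_0,f_1\rangle$, and the formers
$$
\begin{aligned}
\kw{case}(f_0,f_1)&:C\times(A_0+A_1)\to B&&\text{for }f_i:C\times A_i\to B,\\
\kw{cur}(f)&:C\to(A\Rightarrow B)&&\text{for }f:C\times A\to B,\\
\kw{gen}(f)&:A\to\forall\alpha.B&&\text{for }f:A\to B,\ \alpha\text{ not free in }A.
\end{aligned}
$$

\paragraph{Primitive assumption.}
The operations $\kw{op}$ are the real constants and finitely many others,
including addition and multiplication. Each is a smooth function on an open
subset of $\R^k$. Each comes with programs
$\partial_1\kw{op},\dots,\partial_k\kw{op}:\real^k\to\real$ that terminate on
this subset within a bounded number of steps. These declared derivatives are
\emph{exact} if they compute the partial derivatives. We assume exactness only
where we say so. The other results therefore also cover custom derivatives.

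\medskip
Evaluation ignores types. The values are
$$
v,w::=r\mid()\mid(v,w)\mid\kw{in}_i\,v\mid[f;v],
$$
where $r\in\R$, and $[f;v]$ is a closure with code $f$ and environment $v$. The
judgement $f\cdot v\Downarrow w$ has the following rules:
\begin{gather*}
\frac{f\cdot v\Downarrow u\quad g\cdot u\Downarrow w}{(g\circ f)\cdot v\Downarrow w}
\qquad
\frac{f_0\cdot v\Downarrow w_0\quad f_1\cdot v\Downarrow w_1}
{\langle f_0,f_1\rangle\cdot v\Downarrow(w_0,w_1)}
\qquad
\frac{f\cdot v\Downarrow w}{\kw{gen}(f)\cdot v\Downarrow w}\\[1mm]
\frac{f_i\cdot(c,a)\Downarrow w}{\kw{case}(f_0,f_1)\cdot(c,\kw{in}_i\,a)\Downarrow w}
\qquad
\frac{}{\kw{cur}(f)\cdot v\Downarrow[f;v]}
\qquad
\frac{f\cdot(c,a)\Downarrow w}{\kw{ev}\cdot([f;c],a)\Downarrow w}.
\end{gather*}
The remaining rules have no premises. The programs $\kw{id}$, $\kw{inst}$,
$\kw{roll}$, and $\kw{unroll}$ return their argument. The programs $!$, $\pi_i$,
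and $\kw{in}_i$ act as usual, and $\kw{op}$ acts on its domain. The test
$\kw{sgn}$ returns $\kw{in}_0()$ on positive reals and $\kw{in}_1()$ on negative
ones. There is no rule for $\kw{sgn}$ at zero or for $\kw{abort}$. Evaluation is
deterministic and, by the standard argument, preserves types. The \emph{cost}
of a run is the number of rule instances in its derivation.

Up to a constant factor, this is the cost on the categorical abstract
machine~\cite{CAM}. The usual translation compiles $\lambda$-terms to
combinators, with environments as nested pairs, so a variable costs about its
de~Bruijn index. We use this translation to write programs as $x\mapsto t$. In
that notation, $F\,t$ for a program $F$ runs $F$ on the value of $t$ alone.
Recursive functions are definable by self-application at a recursive type, with
bounded cost per call.

A \emph{data type} is a closed type without $\Rightarrow$ or $\forall$. The
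\emph{total fragment} omits $\mu$, $\kw{sgn}$, and all operations that are not
everywhere defined. It is System~F with products, variants, and real primitives.

\subsection{The obstruction for cotangent families}

An object of $\FamV$ is a family of vector spaces $(V_a)_{a\in S}$. An arrow to
$(W_b)_{b\in S'}$ is a function $f:S\to S'$ together with linear maps
$f_a^*:W_{f(a)}\to V_a$. This category is bicartesian closed~\cite{LNV23}, and
it is equivalent to the idempotent completion $\KarC$ of the constant
families~\cite{LSV}.

Say that a locally small bicartesian closed category \emph{interprets System~F}
if types and programs have an interpretation in it with the following
properties. Type variables range over all objects. The simple type formers have
their categorical meaning. Substitution is respected, and the
$\beta\eta$-equations hold. We will use the following argument of Reynolds and
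Plotkin~\cite{RP} twice, so we recall it together with its dual.

\begin{lemma}[Definable functors]
\label{lem:rp}
Let $\mathcal K$ interpret System~F, and let $H$ be a $\mu$-free type whose one
free variable occurs only positively. If every nonempty set of parallel arrows
of $\mathcal K$ has a joint equalizer, then the endofunctor $H$ has an initial
algebra. If every such set has a joint coequalizer, then $H$ has a terminal
coalgebra.
\end{lemma}

\begin{proof}
The type $\forall\alpha.(H\alpha\Rightarrow\alpha)\Rightarrow\alpha$ carries a
definable algebra structure. Given an algebra $k:HX\to X$, instantiating at $X$
and applying to $k$ gives a homomorphism, by the $\beta$-equations. This algebra
is thus weakly initial. The forgetful functor from algebras creates limits, and
the joint equalizer of all endomorphisms of a weakly initial object is
initial~\cite[proof of Theorem~V.6.1]{ML}. Dually, the System~F encoding of
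$\exists\alpha.\,\alpha\times(\alpha\Rightarrow H\alpha)$ is a weakly terminal
coalgebra, and the joint coequalizer of its endomorphisms is terminal.
\qed
\end{proof}

\begin{proposition}[Polymorphism obstruction]
\label{prop:obstruction}
Neither $\FamV$ nor $\KarC$ interprets System~F.
\end{proposition}

\begin{proof}
Parallel arrows $f_s$ out of $(V_a)_{a\in S}$ have a joint equalizer. Its base
is the set of $a$ at which all $f_s$ agree, and its fibre is $V_a$ modulo the
images of all $f^*_{s,a}-f^*_{s',a}$. Put $2=1+1$ and
$HX=(X\Rightarrow2)\Rightarrow2$. An interpretation in either category would
give $X\cong HX$ in $\FamV$, by Lemma~\ref{lem:rp} and Lambek's lemma. The
object $2$ has two points and zero fibres. Hence, if $X$ has base $S$, then $HX$
has base $2^{2^S}$. This contradicts Cantor's theorem.
\qed
\end{proof}

We therefore attach cotangent spaces to run-time values, whose size is finite
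whatever their type.

\section{A universal host for run-time cotangents}
\label{sec:host}

\subsection{Addresses and projectors}

\begin{definition}
The set $\Adr(v)\subseteq\{0,1\}^*$ of \emph{addresses} of a value is given by
\begin{gather*}
\Adr(r)=\{\varepsilon\},\qquad \Adr(())=\varnothing,\qquad
\Adr(\kw{in}_i\,v)=\Adr([f;v])=\Adr(v),\\
\Adr((v_0,v_1))=0\cdot\Adr(v_0)\cup1\cdot\Adr(v_1).
\end{gather*}
Put $T^*_v=\R^{\Adr(v)}$. Let $x_v\in\R^{\Adr(v)}$ list the reals stored at
these addresses, and let $v[x]$ be the result of replacing them by $x$.
\end{definition}

Variant tags and closure code do not contribute to an address. In this sense a
function type behaves as a variant with one branch for each piece of code.

Let $V$ be the space of finitely supported functions $\{0,1\}^*\to\R$. Extension
by zero $\iota_v:T^*_v\to V$ and restriction $\rho_v:V\to T^*_v$ satisfy
$\rho_v\iota_v=1$. Thus $V$ is a common retract host, in the sense
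of~\cite{LSV}, for the family of all $T^*_v$. Put $p_v=\iota_v\rho_v$.

Splitting words by their first letter gives $V\cong\R\oplus V\oplus V$. Write
$j_\varepsilon,j_0,j_1$ for the injections and $q_\varepsilon,q_0,q_1$ for the
projections. For a real $r$ we have $\iota_r=j_\varepsilon$ and
$\rho_r=q_\varepsilon$. For $v=(v_0,v_1)$ we have
$T^*_v=T^*_{v_0}\oplus T^*_{v_1}$ and
\begin{equation}
\label{eq:blocks}
\iota_v(y_0,y_1)=j_0\iota_{v_0}y_0+j_1\iota_{v_1}y_1,
\qquad
\rho_vz=(\rho_{v_0}q_0z,\ \rho_{v_1}q_1z).
\end{equation}

\subsection{Sparse trees}

We represent $V$ by the data type
$$
\Tree=\mu\alpha.\,1+\real\times(\alpha\times\alpha),
$$
with constructors $\kw{nil}$ and $\kw{node}(r,a,b)$. A tree denotes a vector by
$$
\sem{\kw{nil}}=0,\qquad
\sem{\kw{node}(r,a,b)}=j_\varepsilon r+j_0\sem a+j_1\sem b .
$$
Every vector is denoted by some tree. Write $|d|$ for the number of
$\kw{node}$ constructors in $d$.

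The programs $\kw{root},\kw{sub}_0,\kw{sub}_1$ return the three components of a
node, and return $0,\kw{nil},\kw{nil}$ on $\kw{nil}$. They implement
$q_\varepsilon,q_0,q_1$ at bounded cost. Addition is defined by
$\kw{nil}\boxplus d=d\boxplus\kw{nil}=d$ and
$$
\kw{node}(r,a,b)\boxplus\kw{node}(r',a',b')
=\kw{node}(r+r',\,a\boxplus a',\,b\boxplus b').
$$
All of these operations are total on trees.

\begin{lemma}[Amortized addition]
\label{lem:add}
We have $\sem{a\boxplus b}=\sem a+\sem b$. There is a constant $K$ such that the
cost $m$ of computing $a\boxplus b$ satisfies
$$
m+K|a\boxplus b|\le K(|a|+|b|+1).
$$
\end{lemma}

\begin{proof}
The first claim follows by induction. Let $s$ be the number of positions at
which both trees have a node. Then $|a\boxplus b|=|a|+|b|-s$, and the
computation makes $2s+1$ calls to $\boxplus$. Each call costs at most some $K_0$
apart from its recursive calls. Take $K=2K_0$.
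\qed
\end{proof}

A value $h$ \emph{denotes} a linear map $\ell:V\to V$ if, for every tree $d$,
there is a tree $d'$ with $\kw{ev}\cdot(h,d)\Downarrow d'$ and
$\sem{d'}=\ell\sem d$. A value denotes at most one linear map.

\subsection{The Jacobian of a run}

\begin{definition}
\label{def:jac}
The \emph{Jacobian} $J:\R^{\Adr(v)}\to\R^{\Adr(w)}$ of a run
$f\cdot v\Downarrow w$ is defined by recursion on its derivation.
\begin{enumerate}
\item For $\kw{id}$, $\kw{inst}$, $\kw{roll}$, $\kw{unroll}$, $\kw{in}_i$, and
$\kw{cur}$, we have $\Adr(w)=\Adr(v)$, and $J=1$.
\item For $\kw{gen}$, $\kw{case}$, and $\kw{ev}$, the inputs of the premise and
the conclusion store the same reals at the same addresses, and $J$ is the
Jacobian of the premise.
\item For $g\circ f$, it is $J_gJ_f$. For $\langle f_0,f_1\rangle$, it is
$t\mapsto(J_0t,J_1t)$. For $\pi_i$, it is the projection onto the $i$-th block.
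\item For $!$ and $\kw{sgn}$, we have $\Adr(w)=\varnothing$, and $J=0$. For
$\kw{op}$, it is the row of declared derivatives at $v$.
\end{enumerate}
\end{definition}

The next lemma is the usual stability of execution traces;
compare~\cite{AP,MP}.

\begin{lemma}[Local form of a run]
\label{lem:local}
If $f\cdot v\Downarrow w$, then there are an open neighbourhood $\Omega$ of
$x_v$ and a smooth map $\varphi:\Omega\to\R^{\Adr(w)}$ such that
$f\cdot v[x]\Downarrow w[\varphi(x)]$ for all $x\in\Omega$. If the declared
derivatives are exact, then $J$ is the derivative of $\varphi$ at $x_v$.
\end{lemma}

\begin{proof}
We use induction on the derivation, following Definition~\ref{def:jac}. In
case~1, $\varphi$ is the identity. In case~2, replacing reals changes no tag and
no code, so the data for the premise also serve for the conclusion. For a
composite, take $\varphi_g\varphi_f$ on the open set
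$\varphi_f^{-1}(\Omega_g)$ and apply the chain rule. For a pairing, take
$(\varphi_0,\varphi_1)$ on $\Omega_0\cap\Omega_1$. For $\pi_i$ and $!$, the map
$\varphi=J$ is linear. The test $\kw{sgn}$ is constant near each nonzero real.
Finally, $\kw{op}$ is smooth on an open domain, and exactness identifies its
derivative.
\qed
\end{proof}

The values of a data type form a countable disjoint union of Euclidean spaces.
A program between data types thus denotes a smooth map on an open subset. For
exact primitives, $J$ is its ordinary derivative.

\section{A structure-preserving polymorphic transformation}
\label{sec:transformation}

We first give the transformation for the whole language. We then construct a
model in which, on the total fragment, its clauses are the operations of the
categorical structure.

\subsection{Ambient types and programs}

Put $\Back=\Tree\Rightarrow\Tree$. On types, set
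$$
\D\alpha=\alpha,\qquad \D\,\real=\real,\qquad
\D(A\Rightarrow B)=\D A\Rightarrow(\D B\times\Back),
$$
and let $\D$ commute with $0$, $1$, $\times$, $+$, $\forall$, and $\mu$. No
separate translation of cotangent types is needed.

For arbitrary programs $F,G,F_0,F_1$, define
$$
\begin{aligned}
\kw{comp}(G,F)={}&x\mapsto\mathbf{let}\ (y,h)=F\,x;\ (z,k)=G\,y\ \mathbf{in}\
(z,\ \lambda d.\,h\,(k\,d)),\\
\kw{pair}(F_0,F_1)={}&x\mapsto\mathbf{let}\ (y_0,h_0)=F_0\,x;\ (y_1,h_1)=F_1\,x\ \mathbf{in}\\
&\qquad\bigl((y_0,y_1),\ \lambda d.\,h_0(\kw{sub}_0\,d)\boxplus h_1(\kw{sub}_1\,d)\bigr),\\
\kw{lam}(F)={}&x\mapsto(\kw{cur}(F)\,x,\ \lambda d.\,d),\\
\kw{all}(F)={}&\langle\kw{gen}(\pi_0\circ\kw{inst}),\ \pi_1\circ\kw{inst}\rangle\circ\kw{gen}(F).
\end{aligned}
$$
The transformation of programs is
$$
\begin{aligned}
\D(g\circ f)&=\kw{comp}(\D g,\D f),&
\D\langle f_0,f_1\rangle&=\kw{pair}(\D f_0,\D f_1),\\
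\D\,\kw{cur}(f)&=\kw{lam}(\D f),&
\D\,\kw{case}(f_0,f_1)&=\kw{case}(\D f_0,\D f_1),\\
\D\,\kw{gen}(f)&=\kw{all}(\D f),&
\D\,\kw{ev}&=\kw{ev}.
\end{aligned}
$$
For every other basic program $b$, put $\D b=x\mapsto(b\,x,\ \lambda d.\,t_b)$,
where
$$
t_b=
\begin{cases}
d&\text{for }\kw{id},\kw{inst},\kw{roll},\kw{unroll},\kw{in}_i,\kw{abort},\\
\kw{nil}&\text{for }!\text{ and }\kw{sgn},\\
\kw{node}(0,d,\kw{nil})&\text{for }\pi_0,\\
\kw{node}(0,\kw{nil},d)&\text{for }\pi_1,\\
\kw{tree}_k\bigl((\partial_m\kw{op}\,x)\cdot\kw{root}\,d\bigr)_{m=1}^k&\text{for }\kw{op}.
\end{cases}
$$
Here $\kw{tree}_k(s_m)_m$ builds a tree of fixed shape with $s_m$ at the address
of the $m$-th component of $\real^k$ and zero elsewhere. On values, $\D$
replaces each closure $[f;v]$ by $[\D f;\D v]$ and changes nothing else. It
fixes data types and their values.

\begin{theorem}[Type preservation]
\label{thm:typing}
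If $f:A\to B$, then $\D f:\D A\to\D B\times\Back$. The untyped program $\D f$
depends only on the untyped program $f$, and its size is linear in that of $f$.
\end{theorem}

\begin{proof}
Since $\Back$ is closed, $\D$ preserves free type variables, and
$\D(A[C/\alpha])=\D A[\D C/\alpha]$. This types the clauses for $\kw{inst}$,
$\kw{roll}$, and $\kw{unroll}$. We proceed by induction on $f$.

For $f:C\times A\to B$, the program $\kw{cur}(\D f)$ has type
$\D C\to\D(A\Rightarrow B)$. The program $\kw{ev}$ has type
$\D(A\Rightarrow B)\times\D A\to\D B\times\Back$.

For $\kw{gen}(f)$, the variable $\alpha$ is not free in $\D A$. Hence
$\kw{gen}(\D f):\D A\to Z$, where $Z=\forall\alpha.(\D B\times\Back)$.
Instantiating at $\alpha$ gives
$\kw{gen}(\pi_0\circ\kw{inst}):Z\to\forall\alpha.\D B$, and instantiating at $1$
gives $\pi_1\circ\kw{inst}:Z\to\Back$.

The other clauses are typed directly, because $\D$ commutes with products and
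sums. Each clause is a fixed template that mentions no type and uses each
translated subprogram once.
\qed
\end{proof}

For example, apply
$\kw{twice}:\forall\alpha.(\alpha\Rightarrow\alpha)\Rightarrow\alpha\Rightarrow\alpha$
to a real $x$ and the closure that multiplies by a stored real $u$. The result
is $u^2x$. With output cotangent $1$, each of the two calls returns $ux$ as the
cotangent of the closure. The translated $\kw{twice}$ adds these trees and
obtains $2ux$, without knowing $\alpha$ or the type of the environment.

The clauses do not validate $\beta\eta$ literally. Two closures may compute the
same function while storing a real at different addresses, or a different
number of times. The next construction identifies such closures.

\subsection{Values with tangents}

\begin{definition}
A \emph{realizer} is a pair $(u,\xi)$ of an untyped value $u$ and a linear
functional $\xi:V\to\R$. An untyped program $F$ acts partially on realizers by
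$$
F\star(u,\xi)=(u',\,\xi\ell)
\qquad\text{if }F\cdot u\Downarrow(u',h)\text{ and }h\text{ denotes }\ell .
$$
We also put $\bullet=((),0)$, $\kw{in}_i(u,\xi)=(\kw{in}_i\,u,\xi)$, and
$$
\rp{(u_0,\xi_0),(u_1,\xi_1)}=\bigl((u_0,u_1),\ \xi_0q_0+\xi_1q_1\bigr).
$$
\end{definition}

Pairing of realizers is injective. The two injections are injective and have
disjoint images.

\begin{lemma}[Realizer equations]
\label{lem:equations}
Let $F,G,F_0,F_1$ be arbitrary programs. The realizer $\kw{lam}(F)\star c$ is
always defined. In each equation below, if the right side is defined, then so is
the left, and they agree:
$$
\begin{aligned}
\D\,\kw{id}\star a&=a,&
\kw{comp}(G,F)\star a&=G\star(F\star a),\\
\D\pi_i\star\rp{a_0,a_1}&=a_i,&
\kw{pair}(F_0,F_1)\star a&=\rp{F_0\star a,F_1\star a},\\
\D\,\kw{in}_i\star a&=\kw{in}_i\,a,&
\kw{case}(F_0,F_1)\star\rp{c,\kw{in}_i\,a}&=F_i\star\rp{c,a},\\
\D\,!\star a&=\bullet,&
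\kw{ev}\star\rp{\kw{lam}(F)\star c,\,a}&=F\star\rp{c,a},\\
\D\,\kw{inst}\star a&=a,&
\kw{all}(F)\star a&=F\star a.
\end{aligned}
$$
\end{lemma}

\begin{proof}
The backpropagators in the left column denote $1$, $j_i$, $1$, $0$, and $1$.
Since $(\xi_0q_0+\xi_1q_1)j_i=\xi_i$, that column follows.

For $\kw{comp}$, the backpropagator denotes $\ell_F\ell_G$, and
$\xi(\ell_F\ell_G)=(\xi\ell_F)\ell_G$. For $\kw{pair}$, it denotes
$\ell_0q_0+\ell_1q_1$ by Lemma~\ref{lem:add}, and composing with $\xi$ gives
$(\xi\ell_0)q_0+(\xi\ell_1)q_1$.

Now let $c=(u,\xi)$ and $a=(u',\xi')$. We have
$\kw{lam}(F)\star c=([F;u],\xi)$. In the equations for $\kw{case}$ and
$\kw{ev}$, both sides run the same program on $(u,u')$, starting from the same
functional $\xi q_0+\xi'q_1$. Finally, $\kw{all}(F)$ runs $F$ and rebuilds the
pair that it returns.
\qed
\end{proof}

\subsection{The polymorphic interpretation}

Following Seely~\cite{Seely}, a \emph{model of System~F with variants} has a
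bicartesian closed category $\mathcal P_n$ of types in $n$ variables for each
$n$. Every $n$-tuple of objects of $\mathcal P_m$ induces a substitution functor
$\mathcal P_n\to\mathcal P_m$ that preserves this structure. Weakening
$\mathcal P_n\to\mathcal P_{n+1}$ has a right adjoint $\forall$ that commutes
with substitution. Such a model validates the $\beta\eta$-equations of all these
type formers.

We apply the standard construction by partial equivalence
relations~\cite{Girard,Hyland} to our realizers. Let $\PER$ be the set of
symmetric, transitive relations on realizers. An object of $\mathcal P_n$ is a
function $X:\PER^n\to\PER$. A program $F$ \emph{represents an arrow} $X\to Y$ if
$$
a\sim_{X(P)}a'\quad\Longrightarrow\quad F\star a\sim_{Y(P)}F\star a'
\qquad\text{for all }P\in\PER^n,
$$
where both results are required to be defined. Two such programs $F$ and $G$
represent the same arrow if $F\star a\sim_{Y(P)}G\star a$ whenever
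$a\sim_{X(P)}a$. An arrow is therefore determined by the functions it induces on
equivalence classes.

\begin{theorem}[Polymorphic reverse interpretation]
\label{thm:model}
\begin{enumerate}
\item The categories $\mathcal P_n$ form a model of System~F with variants.
\item Interpret $\real$ as equality on $\{(r,tq_\varepsilon)\mid r,t\in\R\}$,
and each total $\kw{op}$ by $\D\,\kw{op}$. For every program $f$ of the total
fragment, $\D f$ represents the interpretation of $f$. In particular,
$\beta\eta$-equal programs have translations that represent the same arrow.
\item Let $F$ represent an arrow between data types of the total fragment. On
input $v$, let it return $w$ and a backpropagator denoting $\ell$. Sending $F$
to $(v\mapsto w,\ \rho_v\ell\iota_w)$ defines a faithful functor from the full
subcategory on these types to $\FamV$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:equations}, $\D\,\kw{id}$ and $\kw{comp}$ induce
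identities and composition on equivalence classes. Hence $\mathcal P_n$ is a
category. We define the structure separately at each $P$, which we omit from the
notation.

Let $1$ relate only $\bullet$ to itself, and let $0$ be empty. Then $\D\,!$
represents the only arrow into $1$, and every program represents the only arrow
out of $0$.

Let $X_0\times X_1$ relate $\rp{a_0,a_1}$ to $\rp{a_0',a_1'}$ when
$a_i\sim_{X_i}a_i'$ for both $i$. Its classes are pairs of classes. By
Lemma~\ref{lem:equations}, $\D\pi_i$ and $\kw{pair}$ induce projection and
pairing of classes. This proves the product property, including uniqueness.

Let $X_0+X_1$ relate $\kw{in}_i\,a$ to $\kw{in}_i\,a'$ when $a\sim_{X_i}a'$. The
injections are represented by $\D\,\kw{in}_i$. The classes of
$Z\times(X_0+X_1)$ are the disjoint union of those of the $Z\times X_i$. Given
arrows $F_i:Z\times X_i\to Y$, the program $\kw{case}(F_0,F_1)$ therefore
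represents the unique arrow that restricts to them. Taking $Z=1$ gives
coproducts.

Let $X\Rightarrow Y$ relate $c$ to $c'$ when
$$
a\sim_Xa'\quad\Longrightarrow\quad
\kw{ev}\star\rp{c,a}\sim_Y\kw{ev}\star\rp{c',a'}.
$$
This relation is symmetric. It is transitive because $a\sim_Xa'$ implies
$a\sim_Xa$. By definition, $\kw{ev}$ represents an arrow
$(X\Rightarrow Y)\times X\to Y$. Let $F:Z\times X\to Y$, $z\sim_Zz'$, and
$a\sim_Xa'$. Then
$$
\kw{ev}\star\rp{\kw{lam}(F)\star z,a}=F\star\rp{z,a}
\sim_YF\star\rp{z',a'}=\kw{ev}\star\rp{\kw{lam}(F)\star z',a'}.
$$
Thus $\kw{lam}(F)$ represents a transpose of $F$. If $G$ represents another,
then
$$
\kw{ev}\star\rp{G\star z,a}\sim_YF\star\rp{z,a'}
=\kw{ev}\star\rp{\kw{lam}(F)\star z,a'}.
$$
Hence $G\star z\sim_{X\Rightarrow Y}\kw{lam}(F)\star z$, and the transpose is
unique.

For $Y$ in $\mathcal P_{n+1}$, put
$$
(\forall Y)(P)=\bigcap_{Q\in\PER}Y(P,Q).
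$$
A program represents an arrow $X\to\forall Y$ exactly when it represents an
arrow from the weakening of $X$ to $Y$, and the two notions of equality
coincide. This is the required adjunction. By Lemma~\ref{lem:equations},
$\kw{all}(F)$ represents the transpose of $F$, and $\D\,\kw{inst}$ represents
the counit. Substitution precomposes objects with a function $\PER^m\to\PER^n$
and leaves programs unchanged. It preserves all of the above strictly.

(2) On the tuple of realizers $(r_m,t_mq_\varepsilon)$, the program
$\D\,\kw{op}$ returns
$$
\Bigl(\kw{op}(r),\ \Bigl(\sum_mt_m\,\partial_m\kw{op}(r)\Bigr)q_\varepsilon\Bigr).
$$
It therefore represents an arrow $\sem\real^k\to\sem\real$. Every other clause
of $\D$ on the total fragment was identified in (1) with the corresponding
operation of the model. The claim follows by induction on $f$.

(3) By induction and \eqref{eq:blocks}, a data type $A$ is interpreted as
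equality on
$$
\{(v,\xi)\mid v\text{ is a value of type }A,\ \xi=\xi p_v\}.
$$
Linear functionals separate the points of $V$. Hence a program that represents
an arrow satisfies $p_v\ell=p_v\ell p_w$. Two programs represent the same arrow
exactly when, for each $v$, they have the same $w$ and the same $p_v\ell$. Since
$p_v\ell=\iota_v(\rho_v\ell\iota_w)\rho_w$, the assignment is well defined and
faithful. It preserves identities because $\rho_v\iota_v=1$. It preserves
composition because
$\rho_v\ell\ell'\iota_z=(\rho_v\ell\iota_w)(\rho_w\ell'\iota_z)$, where $z$ is
the result of the second program.
\qed
\end{proof}

Quantification in the model constrains backward maps as well as values. The
program $x\mapsto(x,\lambda d.\,\kw{nil})$, which discards the gradient, has the
same ambient type as $\D\,\kw{id}$. It does not represent an arrow
$\alpha\to\alpha$. Indeed, taking for $\alpha$ the relation with a single pair
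$(a,a)$ shows that every such arrow fixes every realizer $a$.

The argument that ruled out the family semantics now supplies inductive and
coinductive types.

\begin{corollary}[Positive types]
Let $H$ be a type of the total fragment whose one free variable occurs only
positively, not necessarily strictly so. Then $H$ has an initial algebra and a
terminal coalgebra in $\mathcal P_0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:model}, $\mathcal P_0$ interprets System~F. Consider
parallel arrows $F_s:X\to Y$. Their joint equalizer is $X$ restricted to the
realizers $a$ for which all $F_s\star a$ are $Y$-related. Their joint
coequalizer is the least partial equivalence relation containing $Y$ and all
pairs $(F_s\star a,F_{s'}\star a)$ with $a\sim_Xa$. In both cases $\D\,\kw{id}$
represents the structure map. An arrow that equalizes or coequalizes the $F_s$
factors uniquely, through the same representing program. Now apply
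Lemma~\ref{lem:rp}.
\qed
\end{proof}

\section{Correctness and cost of the ambient backpropagator}
\label{sec:correctness}

We return to the whole language. The next two theorems hold even for untyped
programs and values, so polymorphism and recursive types need no separate
argument.

\subsection{Ambient correctness without projector calls}

\begin{theorem}[Ambient correctness at every type]
\label{thm:correct}
The program $\D f$ terminates on $\D v$ if and only if $f$ terminates on $v$. If
$f\cdot v\Downarrow w$ with Jacobian $J$, then
$\D f\cdot\D v\Downarrow(\D w,h)$, where $h$ denotes a linear map $\ell$ with
\begin{equation}
\label{eq:correct}
\ell\iota_w=\iota_vJ\tr,
\qquad
\rho_v\ell=J\tr\rho_w .
\end{equation}
Consequently $\ell p_w=p_v\ell=\iota_vJ\tr\rho_w$. If the declared derivatives
are exact, then $J$ is the derivative of the reals stored in the result with
respect to those stored in the input.
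\end{theorem}

\begin{proof}
Suppose that $f\cdot v\Downarrow w$. We use induction on the derivation.

In case~1 of Definition~\ref{def:jac}, the addresses agree and $\ell=1$. The
returned value is $\D w$. For $\kw{cur}(g)$, in particular, it is
$[\D g;\D v]=\D[g;v]$.

In case~2, the translated program runs the translation of the premise and
returns its result. For instance, $\kw{ev}$ on
$\D([g;c],a)=([\D g;\D c],\D a)$ runs $\D g$ on $\D(c,a)$. The input addresses
and $J$ are those of the premise, so the induction hypothesis gives
\eqref{eq:correct}.

For a composite $g\circ f$ with intermediate value $u$, we have
$\ell=\ell_f\ell_g$, and
$$
\ell_f\ell_g\iota_w=\ell_f\iota_uJ_g\tr=\iota_vJ_f\tr J_g\tr,
\qquad
\rho_v\ell_f\ell_g=J_f\tr\rho_u\ell_g=J_f\tr J_g\tr\rho_w.
$$

For a pairing, $\ell=\ell_0q_0+\ell_1q_1$ and
$J\tr(y_0,y_1)=J_0\tr y_0+J_1\tr y_1$. By \eqref{eq:blocks},
$$
\begin{aligned}
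\ell\iota_w(y_0,y_1)&=\ell_0\iota_{w_0}y_0+\ell_1\iota_{w_1}y_1
=\iota_vJ\tr(y_0,y_1),\\
\rho_v\ell&=J_0\tr\rho_{w_0}q_0+J_1\tr\rho_{w_1}q_1=J\tr\rho_w .
\end{aligned}
$$

For $\pi_i$, we have $\ell=j_i$, and $J\tr$ is the inclusion of the $i$-th
block. Both equations follow from \eqref{eq:blocks}. For $!$ and $\kw{sgn}$,
both $\ell$ and $J$ vanish. For $\kw{op}$, the clause gives
$\ell=\iota_vJ\tr q_\varepsilon$, and we use $\iota_w=j_\varepsilon$ and
$\rho_w=q_\varepsilon$.

Conversely, suppose that $\D f$ terminates on $\D v$. We use induction on the
cost of that run. The values $v$ and $\D v$ have the same constructors, tags,
and reals. Hence a rule without premises applies to one exactly when it applies
to the other, and $\kw{case}$ and $\kw{ev}$ select corresponding premises. If
the source rule has premises, the target run contains a strictly cheaper run of
the translation of the first one. That premise terminates by the induction
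hypothesis. By determinism and the direction already proved, the target
continues with the translation of its result. The same argument then applies to
the second premise, if there is one.

The last assertion is Lemma~\ref{lem:local}.
\qed
\end{proof}

The map $p_v\ell p_w=\iota_vJ\tr\rho_w$ is the projector-compatible extension
of $J\tr$ singled out in~\cite{LSV}. Equations~\eqref{eq:correct} explain why
the projectors can be omitted from the code. Valid cotangents are sent to valid
cotangents, and invalid coordinates never affect valid ones.

\subsection{Constant overhead}

\begin{theorem}[Cost of the transformed program]
\label{thm:cost}
There is a constant $c$, depending only on the primitives, with the following
property. If $f\cdot v\Downarrow w$ has cost $n$, then
$\D f\cdot\D v\Downarrow(\D w,h)$ has cost at most $cn$. For every tree $d$,
applying $h$ to $d$ returns a tree $d'$ at a cost $m$ satisfying
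\begin{equation}
\label{eq:cost}
m+K|d'|\le cn+K|d|,
\end{equation}
where $K$ is the constant of Lemma~\ref{lem:add}.
\end{theorem}

\begin{proof}
Each clause of $\D$ has boundedly many local variables, and the translated
subprograms do not access them. Hence there is a constant $c_0$ that bounds the
steps a clause performs itself, forwards or backwards. Here we exclude the runs
of its premises, of their backpropagators, and of $\boxplus$. Take $c_0\ge1$
large enough to bound also the size of $\kw{tree}_k$ for every primitive. Put
$c=c_0+Kc_0$.

The forward run executes one clause for each rule instance of the source run,
so it costs at most $c_0n$. We prove \eqref{eq:cost} by induction on the source
derivation.

For a rule without premises, $n=1$, $m\le c_0$, and $|d'|\le|d|+c_0$, which
suffices. For $\kw{gen}$, $\kw{case}$, and $\kw{ev}$, the backpropagator is that
of the premise.

For $g\circ f$, we have $n=n_f+n_g+1$ and $m\le c_0+m_g+m_f$. If $e$ is the
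intermediate tree, then
$$
m_g+K|e|\le cn_g+K|d|,
\qquad
m_f+K|d'|\le cn_f+K|e| .
$$
Adding these inequalities cancels $K|e|$ and gives \eqref{eq:cost}.

For a pairing, $n=n_0+n_1+1$. Put $d_i=\kw{sub}_i\,d$, so that
$|d_0|+|d_1|\le|d|$. Let $h_i$ send $d_i$ to $e_i$ at cost $m_i$, and let $m_+$
be the cost of $d'=e_0\boxplus e_1$. The induction hypothesis and
Lemma~\ref{lem:add} give
$$
m_i+K|e_i|\le cn_i+K|d_i|,
\qquad
m_++K|d'|\le K(|e_0|+|e_1|+1).
$$
Since $m\le c_0+m_0+m_1+m_+$, we obtain
$$
m+K|d'|\le c_0+K+c(n_0+n_1)+K|d|\le cn+K|d| .
$$
This completes the induction.
\qed
\end{proof}

\begin{corollary}[Cheap gradients for polymorphic recursive programs]
\label{cor:gradient}
Assume exact derivatives. There is a constant $c'$, depending only on the
primitives, with the following property. For every data type $A$ and every
$f:A\to\real$, the program
$$
x\mapsto\mathbf{let}\ (y,h)=\D f\,x\ \mathbf{in}\
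h\,(\kw{node}(1,\kw{nil},\kw{nil}))
$$
of type $A\to\Tree$ terminates exactly where $f$ does. If $f$ has cost $n$ on
$v$, this program has cost at most $c'n$ and returns a tree denoting
$\iota_v\nabla f(v)$.
\end{corollary}

\begin{proof}
The seed has one node and denotes $j_\varepsilon1$. Apply
Theorems~\ref{thm:correct} and~\ref{thm:cost}, and use $n\ge1$.
\qed
\end{proof}

The bound is independent of the size of the input and of all types used inside
$f$. For $A=\real^k$, the tree can be converted to a tuple in $O(k)$ further
steps. The result is again a source program. Transforming it once more gives
Hessian--vector products at cost $O(n+k)$.

\subsection{Comparison with dependent CHAD}

Consider the total fragment without type variables or $\forall$. Let $\Ddep$ be
its bicartesian closed interpretation in $\FamV$, with the declared derivatives
at primitives. This is the semantics presented by idempotents in~\cite{LSV}.

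Write $(1,W)$ for the singleton family with fibre $W$, so that
$(1,W)\times(1,W')=(1,W\oplus W')$. For a value $v$ with a given typing at $A$,
define an arrow $\kappa_v:(1,T^*_v)\to\Ddep A$ as follows. The arrow $\kappa_r$
selects $r$ and has the identity as its backward map. The arrow $\kappa_{()}$ is
the identity. Finally,
$$
\kappa_{(v_0,v_1)}=\kappa_{v_0}\times\kappa_{v_1},
\qquad
\kappa_{\kw{in}_iv}=\kw{in}_i\,\kappa_v,
\qquad
\kappa_{[g;c]}=\Ddep(\kw{cur}(g))\,\kappa_c .
$$
The backward map $\kappa_v^*$ pulls a dependent cotangent back to the reals
stored in $v$. At data types it is the identity.

\begin{theorem}[Comparison at all simple types]
\label{thm:comparison}
Let $f:A\to B$ and $v:A$ belong to this fragment. Let $f\cdot v\Downarrow w$,
with the induced typing of $w$, and let $\ell$ be as in
Theorem~\ref{thm:correct}. Then
$$
\ell\,\iota_w\,\kappa_w^*=\iota_v\,\kappa_v^*\,(\Ddep f)^*,
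$$
where the last map is taken at the point selected by $\kappa_v$.
\end{theorem}

\begin{proof}
Let $\widehat J:(1,T^*_v)\to(1,T^*_w)$ have backward map $J\tr$. We show that
$\Ddep(f)\,\kappa_v=\kappa_w\widehat J$ by induction on the run.

For $\kw{id}$, $\kw{in}_i$, $\kw{cur}$, and $\kw{op}$, this holds by definition.
For $!$, it holds by terminality. For composition, pairing, and projections,
$\widehat J$ is the corresponding composite, pairing, or projection in $\FamV$,
so the category and product laws apply. For $\kw{ev}$ and $\kw{case}$, the claim
reduces to the premise by the $\beta$-equations
$$
\begin{aligned}
\Ddep(\kw{ev})\,\bigl(\Ddep(\kw{cur}(g))\kappa_c\times\kappa_a\bigr)
&=\Ddep(g)\,(\kappa_c\times\kappa_a),\\
\Ddep(\kw{case}(f_0,f_1))\,(\kappa_c\times\kw{in}_i\kappa_a)
&=\Ddep(f_i)\,(\kappa_c\times\kappa_a).
\end{aligned}
$$
Taking backward maps gives $\kappa_v^*(\Ddep f)^*=J\tr\kappa_w^*$. Now compose
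with $\iota_v$ and use \eqref{eq:correct}.
\qed
\end{proof}

\section{Related work and scope}
\label{sec:related}

The clauses for composition and pairing are those of Elliott~\cite{Elliott}.
CHAD extends them to simple function types~\cite{VS}, to variants and inductive
and coinductive types~\cite{LNV23}, and to iteration~\cite{LPV}. The last two
extensions use dependent targets. Common retract hosts and the ambient formula
$\iota J\tr\rho$ come from~\cite{LSV}, where each type has its own host and the
projectors are part of the generated code. Here one host serves every type, and
the projectors occur only in proofs.

The closest algorithm is that of Pearlmutter and Siskind~\cite{PS}, who use
environment cotangents for closures in an untyped language with reflective
operations. Vytiniotis et al.~\cite{Curry} type this idea by letting the
cotangent type of a closure depend on its environment. Smeding and
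V\'ak\'ar~\cite{SV24} introduce the potential argument used in
Lemma~\ref{lem:add}, and mechanize a cost proof for a first-order language. For
functions they propose defunctionalization, or closure conversion with
existential types, outside that proof. What we add is a typing in System~F that
needs neither dependency nor casts, correctness and cost theorems covering
polymorphism and all recursive types, and a model in which these closures form
a genuine exponential.

Dual-number methods offer another route to higher-order and recursive
programs~\cite{BMP,Krawiec,SV23,LNV24}. Their macros change only the type of
reals, so typing them in a polymorphic language is not an obstacle. To obtain
reverse-mode cost, they rely on a special reduction rule, or on identifiers for
intermediate results stored in maps or mutable arrays.

Partial equivalence relations are a classical semantics for
System~F~\cite{Girard,Hyland}. The use of a universal object goes back to
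Scott~\cite{Scott}, and Lietz and Streicher~\cite{LS} relate universal types to
impredicativity in realizability. The ingredient specific to AD is the action of
backpropagators in Lemma~\ref{lem:equations}. Girard's functional
interpretation~\cite{Girard} already treats second-order quantifiers, and
Kerjean and P\'edrot~\cite{KP} relate the Dialectica transformation to reverse
differentiation.

Our results have three limits. First, Theorem~\ref{thm:model} concerns the total
fragment. For general recursive types we prove typing, correctness, and cost,
but construct no categorical model. Second, the cost model charges a variable
its de~Bruijn index, in source and target alike. We therefore do not remove the
logarithmic factor that the pure algorithm of~\cite{SV24} incurs when variable
access has unit cost. Third, the language has no mutable state or constant-time
arrays.

\section{Conclusion}

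One common retract host suffices for the run-time cotangents of System~F with
variants and recursive types. It gives a pure, typed reverse transformation of
that language into itself, which is correct for primitives smooth on open
domains and has constant overhead on the categorical abstract machine. On the
total fragment, the same programs are the structure maps of a bicartesian closed
model with impredicative quantification.

\end{document}
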